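# Sharp Thresholds for Expected-Value Optimization in Markov Decision Processes with Uncertain Transition Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic bounded-parameter Markov decision process is an MDP whose transition probabilities are drawn once, at random, from known intervals. The natural goal is to maximize the expected value of a policy. A common substitute is to solve the single MDP with averaged parameters.

We determine when this substitute is justified. Let rewards lie in $[0,1]$, let $H$ be the effective horizon, and let the parameters of different states be independent with relative uncertainty $\delta$. With values normalized to $[0,1]$, the optimal policy of the average MDP loses $O(\delta^2H^{1/2})$ against the best stationary policy. It loses $O(\delta^2H^{3/4})$ against the best policy that learns from its history. Neither bound depends on the size of the model, and both are tight.

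These bounds also mark the limits of efficient computation. Once $\delta$ exceeds a constant times $H^{-1/4}$, it is NP-hard to tell whether the best stationary policy has value near $0$ or near $1$. For general policies, the same task is PSPACE-hard at $\delta=H^{-3/8+\eta}$, for every $\eta>0$.

## 1 Introduction

Markov decision processes (MDPs) describe systems in which a controller chooses actions, collects rewards and moves randomly between states. The transition probabilities are usually estimates. Bounded-parameter MDPs (BMDPs) [8] replace them by intervals, which gives each policy a worst-case and a best-case value.

Scheftelowitsch, Buchholz, Hashemi and Hermanns [14] add a probability distribution on the intervals. They optimize three objectives at once: the worst case, the best case, and the value in the *average MDP*. They leave open the optimization of the expected value itself, and they mention the probability of reaching a performance level as a further, apparently hard, goal.

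The expected value differs from the value in the average MDP for two reasons. A run that returns to a state meets the same parameter error again, and a policy with memory can learn that error and exploit it. This paper determines how large each effect can be, and whether an efficient algorithm can account for it once it is large.

**Related work.** Maximizing the expected value over all policies is the Bayes-adaptive planning problem [5]. Its distance from the average MDP has been bounded in several ways. On our normalized scale, the exploration bonus of Kolter and Ng [10] gives $O(H^2/n)$ for Dirichlet rows of total count $n$. Sorg et al. [17] use a bonus of first order in the standard deviation of the parameters. Dimitrakakis [4] bounds the loss of a memoryless policy by $H$ times the largest change in the posterior. For fixed policies, second-order approximations appear in [3, 11]. The experiments in [19] find the nominal policy competitive when uncertainty is low.

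Optimization over a finite list of scenarios is NP-hard [2, 18], but scenarios correlate the parameters of different states. The stochastic Canadian traveler problem is PSPACE-hard with independent parameters [7], but these are all-or-nothing. Our question is how *small* independent uncertainty can be and still matter.

We borrow several tools. Lemma 2 uses Kalikow's auxiliary chain [9], whose second-order behavior at low disorder was studied by Sabot [13]. Section 4.1 uses Sinai's walk [16]. The proof of Theorem 4 combines a total-variance bound as in [1] and a mutual-information bound as in [12] with a local-time estimate.

**Our Contribution.** The table summarizes the results. Its first line is standard and serves as a comparison.

| Quantity | Largest deviation from the average MDP | Threshold for $\delta$ | Approximation above the threshold |
|---|---|---|---|
| Worst and best case | $\delta H^{1/2}$ | $H^{-1/2}$ | dynamic programming [8] |
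| Expected value, stationary policies | $\delta^2H^{1/2}$ | $H^{-1/4}$ | NP-hard |
| Optimal expected value, all policies | $\delta^2H^{3/4}$ | $H^{-3/8}$ | PSPACE-hard |

Thus, for $H^{-1/2}\ll\delta\ll H^{-3/8}$, the worst and best cases can be far apart, and yet one pure policy, found by solving one ordinary MDP, is almost optimal among all learning policies. For stationary policies we also bound the variance, so the threshold $H^{-1/4}$ governs percentile optimization as well. All proofs are in the appendix.

## 2 Mathematical Preliminaries

Inequalities between vectors or matrices are componentwise. Constants hidden in $O,\Omega,\Theta$ are absolute unless indicated.

**Definition 1 (Independent SBMDP).** An *independent stochastic bounded-parameter MDP* (SBMDP) has finite sets $S$ of states and $A$ of actions, an initial state $s_0$, rewards $r_s^a\in[0,1]$, a discount factor $\gamma<1$, and random transition rows $\mathbf p_s^a$. The blocks $(\mathbf p_s^a)_{a\in A}$ of different states $s$ are independent. With $\bar{\mathbf p}_s^a=\mathbb E\,\mathbf p_s^a$, the model has *width* $\delta\le 1/2$ if almost surely
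$$|\mathbf p_s^a-\bar{\mathbf p}_s^a|\le\delta\,\bar{\mathbf p}_s^a\qquad\text{for all }s,a.$$
Its *horizon* is $H=1/(1-\gamma)$, and its *average MDP* has the rows $\bar{\mathbf p}_s^a$.

For example, interval bounds with $P_\uparrow\le(1+\delta)P_\downarrow$ give width $\delta$ under any distribution. Unobserved random rewards that are independent of the transitions can be replaced by their means.

A *policy* $f$ maps histories of states and actions to distributions on $A$. It is *stationary* if it depends only on the current state, and *pure* if it is also deterministic. The MDP $M$ is drawn once and is not revealed. We write
$$v_M^{(f)}=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r_{X_t}^{A_t}\,\Big|\,M\Big],\qquad J(f)=\mathbb E\,v_M^{(f)},\qquad J^*=\sup_f J(f).$$
In the average MDP, $\bar v^{(f)}$ is the value of $f$, $\bar\pi$ is an optimal pure policy, $\bar v^*$ is its value, and $\overline{\mathbb E}$ denotes expectation.

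Equivalently, after each action the run ends with probability $1-\gamma$ and pays the reward of that action. The value is then the expected payoff, and the expected number of actions is $H$.

Our lower bounds need only the following instances.

**Definition 2 (Simple models).** An SBMDP is *simple* if every row is either known or is a *toss*. A toss has two outcomes $\xi=\pm1$ with probabilities $(1\pm\theta)/2$. Each such row has its own independent $\theta$, uniform on $[-\delta,\delta]$. A *simple game* is defined in the same way, but it is undiscounted and ends in one of two states, *win* and *lose*.

We put $\sigma^2=\mathbb E\,\theta^2=\delta^2/3$. In complexity statements, all numbers are rational and $H$ is given in unary.

## 3 Computation of Near-Optimal Policies

The algorithm we analyze computes $\bar\pi$, for example by linear programming. It uses only the means of the parameters.

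We begin with stationary policies. An *$H$-chain* is a finite Markov chain with absorbing states *win* and *lose* that, from every other state, is absorbed in one step with probability at least $1/H$. Its *value* is the probability of winning from $s_0$. A stationary policy turns an independent SBMDP into a random $H$-chain with independent rows of width $\delta$.

**Lemma 1.** *If two $H$-chains satisfy $|P-\bar P|\le\delta\bar P$, their values differ by at most $\delta\sqrt{H/2}$.*

This bounds the worst and best cases. Taking expectations squares the width.

**Lemma 2.** *Let $P$ be a random $H$-chain with independent rows, mean $\bar P$ and width $\delta$. Its expected value is the value of a deterministic $H$-chain $\hat P$ with $|\hat P-\bar P|\le\delta^2\bar P$.*

**Theorem 3.** *In an independent SBMDP of width $\delta$, every stationary policy $\pi$ satisfies*
$$|J(\pi)-\bar v^{(\pi)}|\le\delta^2\sqrt{H/2},\qquad \mathbb E\big(v_M^{(\pi)}-\bar v^{(\pi)}\big)^2\le10\,\delta^2\sqrt H .$$
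*In particular, $J(\bar\pi)\ge J(\pi)-\delta^2\sqrt{2H}$.*

Chebyshev's inequality turns this into a percentile guarantee. Put $p=10\delta^2\sqrt H/x^2$. If some stationary policy has value at least $y$ with probability greater than $p$, then $\bar\pi$ has value at least $y-2x$ with probability at least $1-p$.

Our main bound limits what can be gained by learning.

**Theorem 4.** *In every independent SBMDP of width $\delta$,*
$$J^*\le\bar v^*+62\,\delta^2H^{3/4},\qquad\text{and hence}\qquad J(\bar\pi)\ge J^*-63\,\delta^2H^{3/4}.$$

The exponent reflects a conflict between learning and profit. Learning about a state requires many visits. But the value of the current state behaves like a bounded martingale, so a state whose outcome changes the value by $m$ can be visited only about $1/m$ times. The best compromise has $\sqrt H$ states, each visited $\sqrt H$ times, with $m=H^{-1/2}$. The posterior mean of a parameter then moves by about $\delta^2H^{1/4}$, and the total gain is $H\cdot H^{-1/2}\cdot\delta^2H^{1/4}$.

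The theorem also applies to the usual priors of Bayesian reinforcement learning.

**Corollary 5.** *Let the rows be independent and Dirichlet distributed, with $m$ positive parameters in total, each at least $K\ge2$. Then $J^*-J(\bar\pi)=O\big(H^{3/4}\log(mK)/K\big)$.*

Compared with [10], the horizon factor falls from $H^2$ to $H^{3/4}$. In exchange, the bound depends on the smallest positive count in a row instead of the total count.

## 4 Evaluation

We evaluate the bounds analytically on two models. These show that the bounds are tight, and they are the components of the hardness proofs.

### 4.1 The Model of a Random Segment

Let $L=\lceil\delta^{-2}\rceil$. A walk on $\{0,\dots,2L\}$ starts at $L$, and each interior state has its own toss, which moves the walk by $\pm1$. The result is *heads* if the walk reaches $2L$ before $0$, and *tails* otherwise. The segment thus acts as a coin whose probability $\vartheta$ of heads is random.

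**Lemma 6.** *We have $\mathbb E\vartheta=1/2$, and the expected duration is $O(\delta^{-4})$. As $\delta\to0$, $\operatorname{Var}\vartheta$ tends to a constant $s_*^2>0$.*

### 4.2 The Model of a Ring of Bandits

Let $L\ge16$ be an integer. A *ring* has positions $x\in\mathbb Z_{8L}$, and we put
$$r(x)=\frac14+\frac{\operatorname{dist}(x,0)}{8L}.$$
This function takes values in $[1/4,3/4]$ and has mean $1/2$. Each position has two actions, and each action is a toss that moves from $x$ to $x+\xi$. A *pass* starts at a uniformly random position and ends after each toss with probability $L^{-2}$. The decision to end is made in an intermediate state with a known row.

In the average MDP, the position is a simple random walk under every policy. Let $w(x)$ be the mean of $r$ at the end of the pass in the average MDP, given that a toss has just led to $x$. Put
$$c_x=\tfrac12\big(w(x+1)-w(x-1)\big).$$

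Let $n_{x,a}$ and $z_{x,a}$ be the number and the sum of all earlier outcomes of row $(x,a)$, including those of earlier passes. Put $Q=\sum_{x,a}(n_{x,a}+z_{x,a}^2)$. The *score* of choosing $a$ at $x$ is $c_xz_{x,a}$. A policy is *greedy* if it always maximizes the score.

**Lemma 7.** *There are a function $\Phi(z)$ and a number $\Gamma$, depending only on $L$, with $\Phi(0)=\Theta(L^{3/2})$ and $\Gamma=\Theta(L^{3/2})$. With $Y(z)=\Phi(z)-\Phi(0)$, the following statements hold in the average MDP, for every policy and given any history before a pass.*

*(a) The expected total score of the pass is at most $\Phi(z)$, with equality for greedy policies.*

*(b) The pass increases $Q$ by $2L^2$ in expectation. The expected sum of $n_{x,a}+z_{x,a}^2$ over its tosses is $O(LQ+L^3)$. Moreover, $Y(z)^2=O(LQ)$.*

*(c) If the ring was unused and $z'$ denotes the sums after the pass, then*
$$\overline{\mathbb E}\,Y(z')=\Gamma,\qquad \overline{\mathbb E}\max(Y(z'),0)\le\Gamma+O(L),\qquad \overline{\mathbb E}\,Y(z')^2=O(L^3).$$

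*Both $\Phi(0)$ and $\Gamma$ can be computed to $b$ bits in time polynomial in $L$ and $b$.*

The next lemma converts scores in the average MDP into gains in the true model.

**Lemma 8.** *Fix a policy in a simple game that ends almost surely for all parameters, and let $W\in[0,1]$ be a function of the run. Let $\xi_t$ be the outcome of the $t$-th toss, and let $n_t,z_t$ be the number and the sum of earlier outcomes of the same row. Suppose that*
$$e_t:=\overline{\mathbb E}[\xi_tW\mid\text{history before the outcome }\xi_t]$$
*satisfies $|e_t|\le1/L$, and that $\mathcal E:=\overline{\mathbb E}\sum_t(n_t+z_t^2)$ is finite. Then*
$$\mathbb E W=\overline{\mathbb E}W+\sigma^2\,\overline{\mathbb E}\sum_te_tz_t+O\big((\delta^4+\delta^3/L)\,\mathcal E\big).$$
*The probabilities of any event of the run in the true and the average model differ by $O(\delta^2\sqrt{\mathcal E})$.*

**Theorem 9.** *There is $c>0$ with the following property. For every $H=L^2$ with $L\ge16$ and every $\delta$ with $\delta^2H^{3/4}\le c$, some simple SBMDP with $8L$ states and two actions has $J^*\ge\bar v^*+c\,\delta^2H^{3/4}$.*

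### 4.3 Complexity above the Thresholds

Both reductions finish with a standard repetition step.

**Lemma 10.** *Given a simple game, numbers $p_0,\Delta,\varepsilon\in(0,1)$ and $D\ge1$, put $m=\lceil1/(\varepsilon\Delta^2)\rceil$. For every $H\ge2mD/\varepsilon$ there is a simple SBMDP of horizon $H$, built from $O(m^2)$ copies of the game, with the following properties.*

*(a) If a policy wins with probability at least $p_0+\Delta$ and has expected duration at most $D$, then some policy has $J\ge1-\varepsilon$. The latter policy is pure if the former is.*

*(b) If all policies win with probability at most $p_0-\Delta$, then all policies have $J\le\varepsilon$. The same holds with "stationary policies" on both sides.*

**Theorem 11.** *For every $\varepsilon\in(0,1/2)$ there is $C$ such that the following holds for all fixed $\delta\le 1/2$ and $H$ with $\delta^2\sqrt H\ge C$. For simple SBMDPs of width at most $\delta$ and horizon $H$, it is NP-hard to distinguish between these cases:*

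- *some pure policy has $J\ge1-\varepsilon$;*
- *every stationary policy has $J\le\varepsilon$.*

*All instances produced by the reduction have $\bar v^*\le\varepsilon$.*

The last sentence shows, without any complexity assumption, that Theorem 3 is tight up to a constant factor at $\delta^2\sqrt H=C$, for arbitrarily large $H$. By Markov's inequality, the hardness carries over to percentiles.

**Theorem 12.** *Fix $\varepsilon\in(0,1/2)$ and $\eta>0$. For simple SBMDPs with $\delta\le H^{-3/8+\eta}$, it is PSPACE-hard to distinguish $J^*\ge1-\varepsilon$ from $J^*\le\varepsilon$.*

For $\delta\le H^{-3/8-\eta}$, in contrast, Theorems 3 and 4 determine $J^*$ up to $O(H^{-2\eta})$ in polynomial time.

## 5 Conclusions

For independent parameters with small relative error, the average MDP solves the expected-value problem of [14] up to an error of order $\delta^2H^{1/2}$ for stationary policies and $\delta^2H^{3/4}$ for general policies. No polynomial-time algorithm improves the threshold exponent $1/4$ unless P = NP, or the exponent $3/8$ unless P = PSPACE.

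Two questions remain open. For general policies, we have not determined the complexity when $\delta^2H^{3/4}$ is large but grows more slowly than every power of $H$. We have also not treated intervals that are wide relative to their mean, such as intervals with lower endpoint zero.

## References

[1] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.

[2] P. Buchholz, D. Scheftelowitsch. Computation of weighted sums of rewards for concurrent MDPs. *Math. Methods Oper. Res.* 89, 2019.

[3] E. Delage, S. Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Oper. Res.* 58, 2010.

[4] C. Dimitrakakis. Robust Bayesian reinforcement learning through tight lower bounds. arXiv:1106.3651, 2011.

[5] M. O. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes.* PhD thesis, University of Massachusetts Amherst, 2002.

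[6] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[7] D. Fried, S. E. Shimony, A. Benbassat, C. Wenner. Complexity of Canadian traveler problem variants. *Theor. Comput. Sci.* 487, 2013.

[8] R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artif. Intell.* 122, 2000.

[9] S. A. Kalikow. Generalized random walk in a random environment. *Ann. Probab.* 9, 1981.

[10] J. Z. Kolter, A. Y. Ng. Near-Bayesian exploration in polynomial time. *ICML*, 2009.

[11] S. Mannor, D. Simester, P. Sun, J. N. Tsitsiklis. Bias and variance approximation in value function estimates. *Manag. Sci.* 53, 2007.

[12] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* 17, 2016.

[13] C. Sabot. Ballistic random walks in random environment at low disorder. *Ann. Probab.* 32, 2004.

[14] D. Scheftelowitsch, P. Buchholz, V. Hashemi, H. Hermanns. Multi-objective approaches to Markov decision processes with uncertain transition parameters. *VALUETOOLS*, 2017. arXiv:1710.08986.

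[15] A. Shamir. IP = PSPACE. *J. ACM* 39, 1992. See also A. Shen, IP = PSPACE: simplified proof, in the same volume.

[16] Ya. G. Sinai. The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.* 27, 1982.

[17] J. Sorg, S. Singh, R. L. Lewis. Variance-based rewards for approximate Bayesian reinforcement learning. *UAI*, 2010. arXiv:1203.3518.

[18] L. N. Steimle, D. L. Kaufman, B. T. Denton. Multi-model Markov decision processes. *IISE Trans.* 53, 2021.

[19] F. Valdettaro, A. A. Faisal. Offline Bayesian aleatoric and epistemic uncertainty quantification and posterior value optimisation in finite-state MDPs. arXiv:2406.02456, 2024.

## Appendix: Proofs of the Results

### Proof of Lemma 1

The Kullback–Leibler divergence of a row of $P$ from the corresponding row of $\bar P$ is at most their $\chi^2$-divergence, which is at most $\delta^2$. The expected number of steps before absorption is at most $H$. By the chain rule, the two laws of the run have divergence at most $\delta^2H$. Pinsker's inequality gives the claim. ∎

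### Proof of Lemma 2

For a transient state $s$, let $G(s)$ be the expected number of visits to $s$, given $P$. Then $G$ is the unique solution of
$$G(s')=\mathbf 1[s'=s_0]+\sum_sG(s)P(s,s'),$$
and the value is $\sum_sG(s)P(s,\mathit{win})$. Following Kalikow, put
$$\hat P(s,\cdot)=\frac{\mathbb E[G(s)P(s,\cdot)]}{\mathbb E\,G(s)},$$
and use $\bar P(s,\cdot)$ if the denominator is zero. Then $\hat P$ is an $H$-chain, and $\mathbb EG$ solves its system of equations. So its value is the expected value of $P$.

Fix $s$. Let $h$ be the probability of reaching $s$. Let $u(s')$ be the probability of never visiting $s$ from $s'$, with $u(s)=0$. Neither depends on row $s$, and $G(s)=h/(P(s,\cdot)u)$.

Put $Z=P(s,\cdot)u/(\bar P(s,\cdot)u)$. Then $|1-Z|\le\delta$, and $G(s)Z$ is independent of row $s$. Hence $\mathbb E[G(s)Z\,(P-\bar P)(s,s')]=0$, and
$$\big|\mathbb E[G(s)(P-\bar P)(s,s')]\big|=\big|\mathbb E[G(s)(1-Z)(P-\bar P)(s,s')]\big|\le\delta^2\bar P(s,s')\,\mathbb EG(s).\qquad∎$$

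### Proof of Theorem 3

The first bound follows from Lemmas 1 and 2. Applying it to $\pi$ and $\bar\pi$ gives the last claim.

For the second bound, write $v=v_M^{(\pi)}$ and $\bar v=\bar v^{(\pi)}$. In every transient row, redirect half the probability of *win* to $s_0$. The result is a random $2H$-chain with independent rows of width $\delta$. Its value is $g(v)=v/(2-v)$, and its mean chain has value $g(\bar v)$. Lemmas 1 and 2 give $|\mathbb Eg(v)-g(\bar v)|\le\delta^2\sqrt H$.

On $[0,1]$ we have $0\le g'\le2$ and $g''\ge1/2$. Therefore
$$\tfrac14\,\mathbb E(v-\bar v)^2\le\mathbb Eg(v)-g(\bar v)-g'(\bar v)\,\mathbb E(v-\bar v)\le(1+\sqrt2)\,\delta^2\sqrt H.\qquad∎$$

### Proof of Theorem 4

Fix a policy $f$. We use the run that ends after $T$ actions, where $\mathbb ET=H$. Let $\mathcal F_t$ be the observed history up to and including $X_t,A_t$. Expectations are over both $M$ and the run.

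Let $\mathbf w\in[0,1]^S$ be the optimal value vector of the average MDP. Put $W_t=w(X_t)$ for $t<T$, and let $W_T$ be the payoff. Thus $W_0=\bar v^*$ and $\mathbb EW_T=J(f)$.

For $t<T$, let $\bar{\mathbf p}_t$ and $\hat{\mathbf p}_t$ be the prior and the posterior mean of the row in use. Write $\Delta W_t=W_{t+1}-W_t$, and put
$$b_t=\gamma(\hat{\mathbf p}_t-\bar{\mathbf p}_t)\mathbf w,\qquad m_t=\mathbb E\big[|\Delta W_t|\;\big|\;\mathcal F_t\big].$$
The Bellman equation of the average MDP gives $\mathbb E[\Delta W_t\mid\mathcal F_t]=b_t-g_t$ with $g_t\ge0$.

*Step 1: stopping.* Let $\tau$ be the minimum of $T$ and the first $t$ with $\sum_{u<t}|b_u|\ge1$. Put $\beta=\sum_{t<\tau}|b_t|$. Since $|b_t|\le1$, we have $\beta\le2$. If $\tau<T$, then $\beta\ge1$. Hence
$$J(f)\le\mathbb EW_\tau+\Pr[\tau<T]\le\bar v^*+2\,\mathbb E\beta.\tag{1}$$
Since $W$ stays in $[0,1]$, we have $\mathbb E[\sum_{t\le u<\tau}g_u\mid\mathcal F_t]\le1+2$. So, for every $t$,
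$$\mathbb E\Big[\sum_{t\le u<\tau}|b_u-g_u|\;\Big|\;\mathcal F_t\Big]\le5.\tag{2}$$

*Step 2: total movement.* Expanding $(W_{t+1}-\frac12)^2-(W_t-\frac12)^2$ and using (2) gives
$$\mathbb E\sum_{t<\tau}(\Delta W_t)^2\le\tfrac14+5\le6.$$
Put $\ell_s=\sum_{t<\tau}m_t\mathbf 1[X_t=s]$. By Cauchy–Schwarz,
$$\sum_s\mathbb E\ell_s=\mathbb E\sum_{t<\tau}|\Delta W_t|\le\sqrt{6H}.$$

*Step 3: local time.* With $c=w(s)$ and $\operatorname{sgn}0=0$, we have the discrete Tanaka inequality
$$|W_{u+1}-c|-|W_u-c|\ge\operatorname{sgn}(W_u-c)\,\Delta W_u+\mathbf 1[W_u=c]\,|\Delta W_u|.$$
Sum it over $t\le u<\tau$ and use (2). Since $X_u=s$ implies $W_u=c$,
$$\mathbb E\Big[\sum_{t\le u<\tau}m_u\mathbf 1[X_u=s]\;\Big|\;\mathcal F_t\Big]\le6.$$
Also,
$$\ell_s^2\le2\sum_{t<\tau}m_t\mathbf 1[X_t=s]\sum_{t\le u<\tau}m_u\mathbf 1[X_u=s].$$
Conditioning each inner sum on $\mathcal F_t$ gives $\mathbb E\ell_s^2\le12\,\mathbb E\ell_s$. With Step 2,
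$$\sum_s\mathbb E\ell_s^2\le12\sqrt{6H}.\tag{3}$$

*Step 4: information.* Let $\mu_s$ be the prior of the block of state $s$, and let $\mu_{s,t}$ be its posterior given $\mathcal F_t$. Put $d_s=\sup_t\|\mu_{s,t}-\mu_s\|_1$. The posterior density is a martingale, so $\|\mu_{s,t}-\mu_s\|_1$ is a bounded submartingale. The inequalities of Doob and Pinsker give
$$\mathbb Ed_s^2\le4\,\mathbb E\|\mu_{s,T}-\mu_s\|_1^2\le8\,\mathbb E\,\mathrm{KL}(\mu_{s,T}\,\|\,\mu_s).$$

The likelihood of a run factors over states, so the posterior is a product measure. The expected divergences therefore add up to the mutual information between $M$ and the run. This is at most $\mathbb E\,\mathrm{KL}(\mathbb P_M\|\overline{\mathbb P})$, where $\mathbb P_M$ and $\overline{\mathbb P}$ are the laws of the run under $f$ in $M$ and in the average MDP. As in Lemma 1, the chain rule bounds this by $\delta^2H$. Hence
$$\sum_s\mathbb Ed_s^2\le8\,\delta^2H.\tag{4}$$

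*Step 5: conclusion.* If $X_t=s$ and $A_t=a$, then
$$|\hat{\mathbf p}_t-\bar{\mathbf p}_t|=\Big|\int(\mathbf p_s^a-\bar{\mathbf p}_s^a)\,d(\mu_{s,t}-\mu_s)\Big|\le\delta d_s\,\bar{\mathbf p}_t\le2\delta d_s\,\hat{\mathbf p}_t .$$
Subtracting $w(s)$ from every entry of $\mathbf w$ leaves $b_t$ unchanged. Thus
$$|b_t|\le2\delta d_s\,\gamma\sum_{s'}\hat p_t(s')\,|w(s')-w(s)|\le2\delta d_sm_t.$$
By Cauchy–Schwarz, (3) and (4),
$$\mathbb E\beta\le2\delta\sum_s\mathbb E[d_s\ell_s]\le2\delta\,(8\delta^2H)^{1/2}\big(12\sqrt{6H}\big)^{1/2}\le31\,\delta^2H^{3/4}.$$
Now (1) gives the first claim, and Theorem 3 gives the second. ∎

### Proof of Corollary 5

Put $x=2\sqrt{\log(2mK)/K}$. We may assume that $x$ is below a small constant, since otherwise the claim is trivial. Represent the rows by normalizing independent Gamma variables with means $\alpha_i\ge K$. Each variable lies outside $(1\pm x)\alpha_i$ with probability at most $2e^{-Kx^2/4}=1/(mK)$.

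Condition on all of them lying inside. This preserves independence, gives width $O(x)$, and changes every $J(f)$ by at most $1/K$. Each entry has relative variance at most $1/K$, so by Cauchy–Schwarz its mean changes by a factor $1+O(1/K)$. By Lemma 1, $\bar\pi$ is $O(\sqrt H/K)$-optimal in the new average MDP. Apply Theorems 3 and 4. ∎

### Proof of Lemma 6

Reflection of the segment gives $\mathbb E\vartheta=1/2$. For $0\le x<2L$, put $V_x=\sum_{i=1}^x\log\frac{1-\theta_i}{1+\theta_i}$. The exit formula for birth-and-death chains is
$$\vartheta=\sum_{x<L}e^{V_x}\Big/\sum_{x<2L}e^{V_x}.$$

The increments of $V$ are independent, symmetric and $O(\delta)$, with variance $(4/3+o(1))\delta^2$. By the invariance principle, $\vartheta$ converges in law to $\int_0^1e^{B_t}dt/\int_0^2e^{B_t}dt$, where $B$ is a Brownian motion with variance parameter $4/3$. This limit is not constant, because Wiener measure has full support. As $\vartheta$ is bounded, its variance has a positive limit.

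Given the parameters, the expected duration is at most the commute time between the endpoints of the reflected walk, which is $2\sum_{x,y}e^{V_x-V_y}$. Since $\mathbb E\frac{1\pm\theta}{1\mp\theta}\le1+\delta^2$, its mean is at most $8L^2(1+\delta^2)^{2L}=O(\delta^{-4})$. ∎

### Proof of Lemma 7

*Basic estimates.* By translation invariance, $w$ is $1/(8L)$-Lipschitz, so $|c_x|\le1/(8L)$. The mean absolute displacement until the end of a pass is at most $L$, so $|w-r|\le1/8$. Hence $w(4L)-w(0)\ge1/4$, and $\kappa:=\sum_x|c_x|$ lies in $[1/8,1]$.

Let $\nu_x$ be the number of tosses at $x$ during the pass. Then $\Pr[\nu_x>j]=h\rho^j$, where $h$ is the probability of at least one toss and $\rho$ is the probability of another. By symmetry, $h/(1-\rho)=\overline{\mathbb E}\nu_x=L/8$.

A simple random walk on the ring is at its starting point at time $t$ with probability $O((t+1)^{-1/2}+1/L)$. Summing against $(1-L^{-2})^t$ gives $1/(1-\rho)=O(L)$. Consequently $h=\Theta(1)$, $1-\rho=\Theta(1/L)$ and $\rho\ge1-8/L$.

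Put $z_x^\pm=z_{x,1}\pm z_{x,2}$, and let $R_j$ be a simple random walk on $\mathbb Z$ from $0$. At a toss at $x$, each of $z_x^+$ and $z_x^-$ makes a fair $\pm1$ step, whichever action is chosen. By reflection about $x$, another toss at $x$ follows with probability $\rho$, whichever outcome occurred. This gives the following fact.

$(*)$ Given $\nu_x>j$, or given $\nu_x=j$, each of $z_x^\pm$ after $j$ tosses at $x$ is distributed as its initial value plus $R_j$.

*(a)* The score at $x$ is at most $\frac12(c_xz_x^++|c_x||z_x^-|)$, with equality for a greedy choice. By $(*)$, the claim holds with
$$\Phi(z)=\frac12\sum_x\sum_{j\ge0}h\rho^j\big(c_xz_x^++|c_x|\,\mathbb E|z_x^-+R_j|\big).$$
In particular, $\Phi(0)=\frac\kappa2\sum_jh\rho^j\,\mathbb E|R_j|=\Theta(L^{3/2})$.

*(b)* Each toss increases $Q$ by $2$ in expectation, and there are $L^2$ tosses on average. The part of $Q$ belonging to $x$ is
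$$Q_x=n_{x,1}+n_{x,2}+\tfrac12\big((z_x^+)^2+(z_x^-)^2\big).$$
By $(*)$, the sum in question has mean at most $\sum_x\sum_jh\rho^j(Q_x+2j)=O(LQ+L^3)$. Finally, $|Y(z)|=O\big(\sum_x(|z_x^+|+|z_x^-|)\big)=O(\sqrt{LQ})$.

*(c)* Write $Y=Y_1+Y_2$, where $Y_1(z)=\frac L{16}\sum_xc_xz_x^+$. After the pass, $Y_1$ is $L/16$ times the sum of $c_x\xi$ over all tosses. It therefore has mean zero and second moment $O(L^2)$.

We have $Y_2\ge0$, because $0$ is a median of $R_j$. Let $\nu$ be distributed as $\nu_x$ and independent of $R$. By $(*)$,
$$\overline{\mathbb E}\,Y_2(z')=\frac\kappa2\sum_jh\rho^j\big(\mathbb E|R_{j+\nu}|-\mathbb E|R_j|\big)=:\Gamma.$$
This proves the first two claims. The third follows from (b), and it implies $\Gamma=O(L^{3/2})$. For $j\le L\le i$,
$$\mathbb E|R_{j+i}|-\mathbb E|R_j|=\sum_{t=j}^{j+i-1}\Pr[R_t=0]=\Omega(\sqrt L).$$
Since $\Pr[\nu\ge L]=\Omega(1)$, we obtain $\Gamma=\Omega(L^{3/2})$.

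The quantities $w,h,\rho$ are obtained from rational linear systems of size $O(L)$. The series for $\Phi(0)$ and $\Gamma$ can be truncated at indices $O(L(b+\log L))$. ∎

### Proof of Lemma 8

Let $\hat\theta_t$ be the posterior mean of the parameter used in toss $t$, and put $\chi_t=\delta^2(n_t+z_t^2)$. We claim that
$$\hat\theta_t=\sigma^2z_t+O(\delta\chi_t),\qquad\hat\theta_t^2=O(\delta^2\chi_t).\tag{5}$$
For $\chi_t>1$, both follow from $|\hat\theta_t|\le\delta$ and $\delta|z_t|\le\sqrt{\chi_t}$.

For $\chi_t\le1$, use $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. The likelihood of $\theta$, relative to $\theta=0$, is
$$\exp\big(z_t\theta+O(n_t\delta^2)\big)=1+z_t\theta+O(\chi_t),$$
and it is at least $e^{-2}$. Integrating it against $\theta$ and against $1$ and dividing gives (5).

The true law of the run has density $\Lambda=\prod_t(1+\hat\theta_t\xi_t)$ with respect to the average law. Put $Z=\sum_t\hat\theta_t\xi_t$ and $V=\sum_t\hat\theta_t^2$. Under the average law, $Z$ is a sum of martingale differences. So $\overline{\mathbb E}Z=0$ and $\overline{\mathbb E}Z^2=\overline{\mathbb E}V=O(\delta^4\mathcal E)$.

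Moreover, $\Lambda\ge e^{Z-V}\ge1+Z-V$. Thus $\Lambda-1-Z$ has mean zero and is at least $-V$, which gives
$$\overline{\mathbb E}|\Lambda-1-Z|\le2\,\overline{\mathbb E}V=O(\delta^4\mathcal E).$$
It follows that $\overline{\mathbb E}|\Lambda-1|=O(\delta^2\sqrt{\mathcal E}+\delta^4\mathcal E)$. This proves the claim about events, which is trivial when $\delta^4\mathcal E>1$. It also follows that
$$\mathbb EW=\overline{\mathbb E}[\Lambda W]=\overline{\mathbb E}W+\overline{\mathbb E}\sum_t\hat\theta_te_t+O(\delta^4\mathcal E).$$
Substituting (5) adds an error $O(\delta^3\mathcal E/L)$. ∎

### Proof of Theorem 9

Take the positions of a ring as states, with rewards $r(x)$ and $\gamma=1-L^{-2}$. Start at a uniformly random state. With probability $1-\gamma$ the run ends at once, and otherwise it is a pass. Let $W$ be the payoff. In Lemma 8, a toss at $x$ has $e_t=c_x$, and Lemma 7(b) gives $\mathcal E=O(L^3)$.

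Put $\omega=\delta^2L^{3/2}=\delta^2H^{3/4}$. For $\omega\le1$,
$$\delta^4L^3+\delta^3L^2\le2\omega^{3/2}.\tag{6}$$
By Lemmas 7(a) and 8, a greedy policy satisfies
$$\mathbb EW-\overline{\mathbb E}W=\gamma\sigma^2\Phi(0)+O(\omega^{3/2}),$$
which is $\Omega(\omega)$ for small $\omega$. Some initial state attains at least this gain. Since all policies have the same value in the average MDP, the claim follows. ∎

### Proof of Lemma 10

Play $m$ rounds. For each $0\le j\le i<m$, use a separate copy of the game, with independent parameters, for the situation in which $j$ of the first $i$ rounds were won. If at least $p_0m$ rounds are won, enter an absorbing state with reward $1$, and otherwise one with reward $0$. All other rewards are $0$.

The parameters of each new copy are independent of the past. So the conditional probability of winning a round is at least $p_0+\Delta$ in case (a), using the given policy in every copy, and at most $p_0-\Delta$ in case (b).

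The number of wins minus the sum of these conditional probabilities is a martingale with variance at most $m/4$. By Chebyshev's inequality, the wrong absorbing state is reached with probability at most $\varepsilon/4$. In case (a), discounting costs at most $mD/H\le\varepsilon/2$. ∎

### Proof of Theorem 11

We use the following result [6]. There is $\alpha\in(0,1)$ such that, for 3-CNF formulas in which every variable occurs in five clauses, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\alpha$ of the clauses can be satisfied.

*The game.* Give each clause $c$ its own segment, viewed as a coin with bias $\vartheta_c$. Let $\lambda$ be a small constant. The game starts by flipping the coin of a uniformly random clause. After a flip of coin $c$:

- On tails, the game ends and is won with probability $1/4$.
- On heads, it is won at once with probability $1/2$. Otherwise the player selects a variable of $c$, moves to the state of that variable, and selects a truth value there.
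- For each clause satisfied by the selected literal, the game then moves to that clause's coin with probability $\lambda$. With the remaining probability, a fair coin decides the game.

*Its value.* A third flip of a clause coin occurs with probability at most $25\lambda^2$. Replace it by a fair ending. A second flip, of coin $c'$, then wins with probability $\frac12+\frac12(\vartheta_{c'}-\frac12)$.

The expectation $\mathbb E[\vartheta_c(\vartheta_{c'}-\frac12)]$ is $\operatorname{Var}\vartheta$ if $c'=c$ and zero otherwise. So the winning probability of a stationary policy is within $25\lambda^2$ of
$$\frac12+\frac\lambda4\,F\operatorname{Var}\vartheta,$$
where $F$ is the probability that the literal selected from a uniformly random clause satisfies that clause.

For a satisfiable formula, some pure policy has $F=1$. In the other case, every stationary policy has $F\le1-\alpha$. To see this, draw an assignment from the policy's distributions at the variable states.

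*The parameters.* Fix a rational $0<\lambda\le\alpha s_*^2/1000$. By Lemma 6, there is $\delta_0$ such that $\operatorname{Var}\vartheta\in(1\pm\alpha/10)s_*^2$ for all widths up to $\delta_0$. Use a rational width between $\frac12\min(\delta,\delta_0)$ and $\min(\delta,\delta_0)$. The two cases then have winning probabilities
$$\text{at least }\ \tfrac12+\lambda s_*^2\big(\tfrac14-\tfrac\alpha{20}\big)\qquad\text{and at most }\ \tfrac12+\lambda s_*^2\big(\tfrac14-\tfrac\alpha5\big),$$
respectively. The gap is an absolute constant.

To bound the duration under a pure policy, pretend that every flip is followed by the selection of a literal. The sequence of coins is then independent of the parameters and has expected length at most $1/(1-5\lambda)$. Hence $D=O(\delta^{-4})$, and Lemma 10 applies whenever $H\ge C^2\delta^{-4}$, for a suitable $C=C(\varepsilon)$.

In the average MDP all coins are fair, and every policy wins with probability exactly $1/2$. Lemma 10(b), applied to that game, gives $\bar v^*\le\varepsilon$. ∎

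### Proof of Theorem 12

*The source problem.* Consider a CNF formula with $N$ clauses and variables $y_1,\dots,y_N$. The variables receive values in order, and each is marked as either chosen by a player or set by a fair coin. It is PSPACE-hard to distinguish the following cases.

- *Yes:* some strategy always satisfies the formula.
- *No:* every strategy satisfies it with probability at most $1/2$.

Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [15]. The Cook–Levin construction expresses the verifier's final test as a CNF formula, with auxiliary chosen variables placed last. By padding, we may assume that $N$ is large, that $y_1$ is chosen by the player, and that $y_1\vee\neg y_1$ is a clause.

*The parameters.* Let $j\ge1$ be a fixed integer, and put
$$L=N^{4j},\quad\delta=N^{-3j-40},\quad k=N^6,\quad B=Nk,\quad K=N^9,\quad q=N^{-9},\quad\lambda=N^{-13}.$$
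Then $\omega=\delta^2L^{3/2}=N^{-80}$. Let $\varphi\ge0$ be a rational number within $\delta^4$ of $\sigma^2\Phi(0)$, so that $\varphi=O(\omega)$.

*The game.* Each literal has a *lane* of $k$ levels, and each level contains $K$ independent rings. An *episode* begins with a choice between two actions.

- *Assign.* Play goes to variable $y_1$.
- *Check.* A clause is drawn uniformly, and the player picks one of its literals. A level of that literal's lane is drawn uniformly. The player picks a ring of this level and makes a pass through it.

In either case, play continues by the following rules.

- At variable $y_i$, a value is set by the player or by a fair coin, as marked. Play enters the first level of the lane of the true literal.
- On entering a level, one of its rings is drawn uniformly and a pass is made.
- After any pass, ending at position $x$, the game ends with probability $q$ and is then won with probability $r(x)-\varphi$. Otherwise play enters the next level, or goes to the next variable if the lane is finished.
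- After a lane of $y_N$, the episode is *complete*. A new episode begins with probability $\lambda$. Otherwise a fair coin decides the game.

This is a simple game of size polynomial in $N$. An episode visits each level at most once and contains at most $B$ passes. The expected duration is $O(BL^2)$ for all policies and parameters.

The fee $\varphi$ cancels the gain from an unused ring, so the player profits only by returning to a ring it has learned about. The lanes visited in the first episode thereby record an assignment, which the second episode tests.

*Step 1: linearization.* Draw the coins that start new episodes in advance, and let $E$ be the number of episodes they allow. Then $\Pr[E=e]\le\lambda^{e-1}$. Given $E=e$, there are at most $eB$ passes. By Lemma 7(b), the sum of $Q$ over all rings before any one of these passes has mean at most $2L^2eB$ in the average model. Here a pass that does not occur counts as zero. A second use of Lemma 7(b) gives
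$$\mathcal E=\sum_{e\ge1}\lambda^{e-1}O(e^2B^2L^3)=O(B^2L^3).$$

Let $W=r(x)$ if the game ends by the probability-$q$ rule at position $x$, and let $W=1/2$ otherwise. The winning probability is $\mathbb EW$ minus $\varphi$ times the probability of such an ending.

In the average model, the conditional mean of $W$ is $1/2$ whenever play continues after a pass, and also at the start. Hence $\overline{\mathbb E}W=1/2$, and a toss at $x$ has $e_t=qc_x$. In the same model, the probability-$q$ rule ends the game with probability $q\,\overline{\mathbb E}[\text{number of passes}]$. By Lemma 8, the true probability differs from this by $O(B\omega)$.

Lemma 8 and (6) now show that the winning probability is
$$\frac12+q\sigma^2\,\overline{\mathbb E}\big[\text{total score}-\Phi(0)\cdot\text{number of passes}\big]+O(B^2\omega^{3/2}).$$
Define
$$\Psi=\overline{\mathbb E}\sum_{\text{passes}}Y(\text{sums }z\text{ of the ring before the pass}).$$
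By Lemma 7(a),
$$\Pr[\mathit{win}]\le\tfrac12+q\sigma^2\Psi+O(N^{-106}),\tag{7}$$
with equality up to the error term for greedy policies. Steps 2 and 3 estimate $\Psi$, and take place in the average model.

*Step 2: only one pass matters.* The first episode contributes nothing to $\Psi$, since its rings are unused.

By Lemma 7(b) and the bound on $Q$ above, episodes after the second contribute, in absolute value, at most
$$\sum_{e\ge3}\lambda^{e-1}\,eB\cdot O\big(\sqrt{eBL^3}\big)=O(\lambda^2B^{3/2}\Gamma)=O(\lambda\Gamma N^{-2}).$$

Given the first episode, a ring used in it is drawn at random in the second episode with probability at most $\lambda/K$. By Lemma 7(c), passes through randomly drawn rings in the second episode contribute $O(\lambda B\Gamma/K)=O(\lambda\Gamma N^{-2})$ in absolute value.

The only remaining pass is the one selected by *Check* at the start of the second episode.

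*Step 3: the check.* For a literal $\ell$, put
$$U_\ell=\frac1k\sum Y(z'),\qquad U_\ell^+=\frac1k\sum\max(Y(z'),0).$$
Both sums run over the passes of the first episode in lane $\ell$, and $z'$ denotes the sums after the pass. If the player picks $\ell$, the mean of $Y$ over the random level is at most $U_\ell^+$. If the whole lane was traversed and the player picks the ring used before, this mean equals $U_\ell$.

Split each sum into its conditional means and a martingale. By Lemma 7(c), the conditional means contribute at most $\Gamma+O(L)$ to $U_\ell^+$. They contribute exactly $\Gamma$ to $U_\ell$ if the whole lane was traversed.

Each martingale part has second moment $O(L^3/k)$. Summed over all $2N$ literals, the expected absolute values of these parts total $O(NL^{3/2}/\sqrt k)=O(\Gamma N^{-2})$. This bound therefore holds however the player selects the literal. We also have $L=O(\Gamma N^{-2})$.

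In the *Yes* case, play greedily throughout. In the first episode, choose *Assign* and follow a winning strategy. In the second, choose *Check*, a true literal, and the ring used before. The first episode is completed with probability at least $1-qB=1-N^{-2}$. Hence
$$\Psi\ge\lambda\Gamma\big(1-O(N^{-2})\big).$$

In the *No* case, take any policy. Let $F$ be the fraction of clauses containing a literal whose lane was visited in the first episode, and set $F=0$ if that episode is not completed. Since $U_\ell^+=0$ for unvisited lanes,
$$\Psi\le\lambda\Gamma\big(\overline{\mathbb E}F+O(N^{-2})\big).$$
If the first episode starts in a lane of $y_i$ with $i>1$, the clause $y_1\vee\neg y_1$ forces $F<1$. Otherwise the visited lanes form a play of the source game under a randomized strategy. This holds because $y_1$ is a chosen variable, and everything else the player has seen is independent of the coins of later variables. Thus $\Pr[F=1]\le1/2$, and
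$$\Psi\le\lambda\Gamma\Big(1-\frac1{2N}+O(N^{-2})\Big).$$

*Step 4: amplification.* Put $\Delta_0=q\lambda\sigma^2\Gamma=\Theta(N^{-102})$. By (7), for large $N$ the optimal winning probabilities in the two cases lie on opposite sides of
$$\tfrac12+\Delta_0\Big(1-\frac1{4N}\Big),$$
each at distance $\Omega(N^{-103})$. By Lemma 7, this threshold can be computed to sufficient accuracy in polynomial time.

Lemma 10 applies with $m=O_\varepsilon(N^{206})$ and $D=O(N^{8j+7})$. For large $N$ we may therefore take $H=N^{8j+214}$, which is polynomial in $N$. Finally,
$$\delta=H^{-(3j+40)/(8j+214)}\le H^{-3/8+\eta}$$
once $j$ is large enough in terms of $\eta$. ∎
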